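# Comparing Directly with the Teacher: An Elementary Proof of the Oracle Inequality for Gibbs Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Dziugaite and Roy (2025) proved that, for any bounded loss, a single draw from a suitably tempered Gibbs posterior competes at a fast rate with every "teacher" of appreciable prior mass. Their proof combines Catoni's single-sample PAC-Bayes theorem, Bernstein's inequality, a union bound, and an inversion lemma. We give a proof of a few lines that uses none of these. It compares the weight of each bad predictor with the weight of the teacher, and its main estimate is that an exponential lies below its chord. The resulting bound is $r+2\sqrt{rk}+2k$, where $r$ is the teacher's risk and $k$ is its complexity per sample. This implies the original theorem under the same hypotheses. We also derive its consequences for quantized networks and data complexity.

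## 1 INTRODUCTION

Why should a large network, drawn at random with a preference for fitting the data, generalize? One answer is that a large "student" can imitate a small "teacher" in many ways, so that even a flat prior gives the teacher's function substantial mass. Turning this into a guarantee requires an oracle inequality: a bound on the risk of the sampled student in terms of the risk and prior mass of any teacher.

The main theorem of Dziugaite and Roy (2025, Thm. 5.2) is such an inequality. It covers every loss with values in $[0,1]$ and every data distribution. It holds with high probability for one draw from the Gibbs posterior, and its rate improves from $n^{-1/2}$ to $n^{-1}$ as the teacher's risk vanishes. Their results on data complexity and scaling laws rest on it.

In this work, we prove that theorem without bounding the generalization gap of either the student or the teacher. The posterior density of a predictor is at most a constant times the ratio of its Gibbs weight to the teacher's. That ratio is a product of $n$ independent factors. If the predictor violates the desired bound, each factor has mean at most $1-k$, and the theorem follows.

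**Prior Work** Buzaglo et al. (2024) showed that random interpolating networks generalize when a narrow teacher exists. To treat Gibbs posteriors in the agnostic case, Dziugaite and Roy apply a single-sample PAC-Bayes theorem (Catoni, 2007, Thm. 1.2.7) and lower bound the partition function by the teacher's contribution. They then control the teacher's empirical risk by Bernstein's inequality, take a union bound, and optimize a nonlinear transform using a second result of Catoni. We keep only their bound on the partition function.

Our ingredients are classical. Dividing a posterior's numerator and denominator by the weight of a reference point, and then averaging the numerator, goes back to Schwartz (1965). The closest work we know is that of Syring and Martin (2023), who do this for Gibbs posteriors under an assumed exponential moment condition on the excess loss. The chord inequality we use, and the style of tuning, come from the analysis of multiplicative weights (Littlestone and Warmuth, 1994; Freund and Schapire, 1997). Our contribution is to observe that these two devices suffice for the whole agnostic theorem, with no moment condition. Appendix A discusses other related arguments.

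### 1.1 Contributions

- In Section 3, as a warm-up, we derive Dziugaite and Roy's bound for random interpolators in one calculation.
- In Section 4, we prove their oracle inequality, with explicit constants. The proof needs only the definitions of Section 2.
- In Section 5, we recover the consequences for gated networks and data complexity, including a proof of the required parameter count.

## 2 PRELIMINARIES

Fix measurable spaces $\Theta$ and $Z$, a measurable loss $\ell:\Theta\times Z\to[0,1]$, a prior $\pi$ on $\Theta$, and a distribution $D$ on $Z$. Write $\ell_\theta=\ell(\theta,\cdot)$ and $D(f)=\int f\,\mathrm dD$. For a sample $S=(z_1,\dots,z_n)\sim D^n$, the risk and empirical risk of $\theta$ are

$$
r_\theta=D(\ell_\theta),\qquad \hat r_\theta=\frac1n\sum_{i=1}^n\ell_\theta(z_i).
$$

The Gibbs posterior $\rho(S)$ at inverse temperature $\beta>0$ has density

$$
\frac{\mathrm d\rho(S)}{\mathrm d\pi}(\theta)=\frac{e^{-\beta\hat r_\theta}}{\int e^{-\beta\hat r_{\theta'}}\,\pi(\mathrm d\theta')}. \tag{1}
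$$

A *Gibbs sample* is a draw $\hat\theta\mid S\sim\rho(S)$. Probabilities are over both $S$ and $\hat\theta$.

Let $E_\theta=\{\theta':\ell_{\theta'}=\ell_\theta\}$, assumed measurable. For a fixed $\delta\in(0,1)$, define

$$
c_\theta=\log\frac1{\pi(E_\theta)},\qquad k_\theta=\frac{c_\theta+\log(1/\delta)}{n}.
$$

A *teacher* is a nonrandom $\theta^*\in\Theta$ with $c_{\theta^*}<\infty$. Infima over $\theta^*$ range over teachers. If there are none, the bounds below are vacuous. Our target is the following statement.

**Theorem 2.1** (Dziugaite and Roy 2025, Thm. 5.2)**.** *For some $\beta>0$, a Gibbs sample satisfies, with probability at least $1-\delta$,*

$$
r_{\hat\theta}\le\inf_{\theta^*}\left\{r_{\theta^*}+\tilde{\mathcal O}\left(k_{\theta^*}+\sqrt{k_{\theta^*}\Big(r_{\theta^*}+\sqrt{r_{\theta^*}/n}\Big)}\right)\right\}.
$$

This is the form in their Equation (30). Their main text writes $c_{\theta^*}/n$ for $k_{\theta^*}$ and leaves $\log(1/\delta)$ to the $\tilde{\mathcal O}$. In their proof, as in ours, $\beta$ may depend on $D$, $\pi$, $\ell$, $n$ and $\delta$, but not on $S$.

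## 3 WARM-UP: SAMPLING AN INTERPOLATOR

The method is easiest to see when the prior is conditioned on a perfect fit. Let $I(S)=\pi\{\theta:\hat r_\theta=0\}$.

**Theorem 3.1** (Dziugaite and Roy 2025, Thm. 3.2)**.** *Suppose $I(S)>0$ almost surely, and draw $\hat\theta$ from $\pi$ conditioned on $\hat r_\theta=0$. With probability at least $1-\delta$,*

$$
r_{\hat\theta}\le\frac1n\log\frac1{\delta\,I(S)}.
$$

*Proof.* The posterior density is $\mathbf 1\{\hat r_\theta=0\}/I(S)$, and the bound fails at $\theta$ exactly when $1/I(S)<\delta e^{nr_\theta}$. Since $\mathbf 1\{\ell_\theta=0\}\le1-\ell_\theta$, the probability of failure is at most

$$
\int\delta e^{nr_\theta}\,\mathbb P[\hat r_\theta=0]\,\pi(\mathrm d\theta)\le\delta\int e^{nr_\theta}(1-r_\theta)^n\,\pi(\mathrm d\theta)\le\delta.\qquad\square
$$

This is the Occam's razor argument of Blumer et al. (1987), with an integral in place of a sum: a bad predictor survives each example with probability bounded away from one. Under a Gibbs posterior no predictor is eliminated, so we track its weight relative to the teacher's instead.

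## 4 THE AGNOSTIC CASE: A DIRECT PROOF OF THE ORACLE INEQUALITY

**Theorem 4.1.**

*(a) Let $u>0$ and $\beta=n\log(1+u)$. For each teacher $\theta^*$, a Gibbs sample satisfies, with probability at least $1-\delta$,*

$$
r_{\hat\theta}\le(1+u)\,r_{\theta^*}+(1+1/u)\,k_{\theta^*}. \tag{2}
$$

*(b) For some $\beta>0$, a Gibbs sample satisfies, with probability at least $1-\delta$,*

$$
r_{\hat\theta}\le\inf_{\theta^*}\Big\{r_{\theta^*}+2\sqrt{r_{\theta^*}k_{\theta^*}}+2k_{\theta^*}\Big\}. \tag{3}
$$

*Proof.* (a) Let $t$ be the right side of (2), and let $A=\{\theta:r_\theta>t\}$. Restricting the integral in (1) to $E_{\theta^*}$ shows that the denominator is at least $e^{-c_{\theta^*}-\beta\hat r_{\theta^*}}$. By Tonelli's theorem and independence,

$$
\mathbb P[\hat\theta\in A]\le e^{c_{\theta^*}}\int_A\mathbb E\,e^{\beta(\hat r_{\theta^*}-\hat r_\theta)}\,\pi(\mathrm d\theta)
=e^{c_{\theta^*}}\int_A\Big[D\big((1+u)^{\ell_{\theta^*}-\ell_\theta}\big)\Big]^n\pi(\mathrm d\theta). \tag{4}
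$$

By convexity, $x^a\le1+(x-1)a$ for $x>0$ and $a\in[0,1]$. Taking $x=1+u$ and $x=1/(1+u)$ gives

$$
(1+u)^{\ell_{\theta^*}-\ell_\theta}\le(1+u\ell_{\theta^*})\Big(1-\frac{u\ell_\theta}{1+u}\Big)\le1+u\ell_{\theta^*}-\frac{u\ell_\theta}{1+u}. \tag{5}
$$

For $\theta\in A$, the bracket in (4) is therefore at most

$$
1+ur_{\theta^*}-\frac{ut}{1+u}=1-k_{\theta^*}\le e^{-k_{\theta^*}}.
$$

Hence $\mathbb P[\hat\theta\in A]\le e^{c_{\theta^*}-nk_{\theta^*}}=\delta$.

(b) The infimum over $u>0$ of the right side of (2) is $r_{\theta^*}+2\sqrt{r_{\theta^*}k_{\theta^*}}+k_{\theta^*}$. Apply (a) to a pair $(\theta^*,u)$ that comes within $\log(1/\delta)/n$ of the infimum over all pairs. This slack is at most $k_\theta$ for every teacher $\theta$, which gives (3). $\square$

Part (b) implies Theorem 2.1. The $\tilde{\mathcal O}$ can be replaced by the constant $2$, and the inner term $\sqrt{r_{\theta^*}/n}$ can be dropped.

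**Remark 4.2.** The teacher may also be a fixed distribution $\mu$ with $\mathrm{KL}(\mu\|\pi)<\infty$. By the usual application of Jensen's inequality, the denominator of (1) is at least $\exp\big(-\mathrm{KL}(\mu\|\pi)-\beta\int\hat r_\theta\,\mu(\mathrm d\theta)\big)$. The proof then goes through with $\mathrm{KL}(\mu\|\pi)$ in place of $c_{\theta^*}$ and $\int\ell_\theta\,\mu(\mathrm d\theta)$ in place of $\ell_{\theta^*}$. This version applies to continuous priors.

## 5 SMALL TEACHERS AND DATA COMPLEXITY

To apply Theorem 4.1 to networks, we need the prior mass of a small teacher. We use the gated residual networks of Dziugaite and Roy (2025, Def. 4.1). Fix an activation $\sigma$ with $\sigma(0)=0$. A network of depth $L$ and widths $\mathbf d$, with input dimension $d_0$ and $d_L=1$, computes $f^{(0)}=x$ and

$$
\begin{aligned}
f^{(l)}&=\gamma^{(l)}\sigma\big(\alpha^{(l)}\odot W^{(l)}f^{(l-1)}+b^{(l)}\big)+f^{(l-1)},\qquad 1\le l<L,\\
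h_\theta(x)&=\operatorname{sign}\big(W^{(L)}f^{(L-1)}+b^{(L)}\big).
\end{aligned}
$$

Here $W^{(l)}\in\mathbb R^{d_l\times d_{l-1}}$, $\alpha^{(l)},b^{(l)}\in\mathbb R^{d_l}$ and $\gamma^{(l)}\in\mathbb R$. The original definition does not specify the skip connection between unequal widths. We take all architectures to satisfy $d_0\le\dots\le d_{L-1}$ and pad the skip connection with zeros.

All parameters lie in a fixed set of $Q$ values containing $0$. The prior is uniform on the parameters of a student architecture $(L,\mathbf d)$, and the loss depends on $\theta$ only through $h_\theta$. An architecture $(L^*,\mathbf d^*)$ with the same input dimension *fits* in the student if $L^*\le L$ and $d_l^*\le d_l$ for $l\le L^*$. Its size $C$ and overhead $B$ are

$$
C=L^*+\sum_{l=1}^{L^*}(d_l^*d_{l-1}^*+2d_l^*),\qquad B=L-L^*+2\sum_{l=1}^{L^*}(d_l-d_l^*).
$$

**Lemma 5.1** (Dziugaite and Roy 2025, Thm. 4.2)**.** *If $h^*$ is computed by a quantized network that fits in the student, then $\pi\{\theta:h_\theta=h^*\}\ge Q^{-(C+B)}$.*

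The proof is in Appendix B.1.

Let $r^*$ be the Bayes risk. The data complexity $\mathcal C(\varepsilon)$ is the least size of a quantized network with risk at most $r^*+\varepsilon$. For each $\varepsilon$ with $\mathcal C(\varepsilon)<\infty$, choose a network attaining it. Call $\varepsilon$ *admissible* if that network fits in the student, and let $B(\varepsilon)$ be its overhead.

**Corollary 5.2.** *For some $\beta>0$, with probability at least $1-\delta$, a Gibbs sample satisfies*

$$
r_{\hat\theta}\le r+2\sqrt{r\kappa}+2\kappa,\qquad \kappa=\frac{(C+B)\log Q+\log(1/\delta)}n,
$$

*simultaneously for all quantized networks that fit in the student, where $r$, $C$ and $B$ are the network's risk, size and overhead. In particular, if $\kappa_\varepsilon$ denotes $\kappa$ with $C=\mathcal C(\varepsilon)$ and $B=B(\varepsilon)$, then*

$$
r_{\hat\theta}-r^*\le\inf_{\varepsilon\ \mathrm{admissible}}\Big\{\varepsilon+2\sqrt{(r^*+\varepsilon)\kappa_\varepsilon}+2\kappa_\varepsilon\Big\}.
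$$

*Proof.* By Lemma 5.1, each such network yields a teacher $\theta^*$ with $r_{\theta^*}=r$ and $k_{\theta^*}\le\kappa$. Apply (3). $\square$

These bounds correspond to Corollary 5.3 and Theorem 6.2 of Dziugaite and Roy. Those two statements print an extra factor $n^{-1/2}$ in the complexity. Since $c_{\theta^*}$ does not depend on $n$, we read this as a misprint and follow their Equation (8).

When $r^*=0$, their power law needs no tuning of the temperature. Suppose that $\varepsilon=n^{-1/(p+1)}$ is admissible and that $\mathcal C(\varepsilon)+B(\varepsilon)\le M\varepsilon^{-p}$. Taking $u=1$ in (2), so that $\beta=n\log2$, gives, with probability at least $1-\delta$,

$$
r_{\hat\theta}\le2(1+M\log Q)\,n^{-1/(p+1)}+\frac{2\log(1/\delta)}n.
$$

## 6 DISCUSSION AND LIMITATIONS

The saving comes from treating the student and the teacher together. A PAC-Bayes theorem bounds the student's risk by an empirical quantity. A second deviation bound must then remove that quantity, and the two failure events must be combined. In (4), both empirical risks lie inside one expectation, so there is only one failure event. The estimate (5) is linear in the two losses, so there is also nothing to invert.

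The argument uses the form of the Gibbs posterior. Unlike Catoni's theorem, it gives no empirical certificate for an arbitrary learning rule. Also, as in the original theorem, the temperature in (3) depends on the unknown distribution.

Finally, Dziugaite and Roy's appendix contains a longer explicit bound, their Equation (29). The penalty $2\sqrt{rk}+2k$ in (3) is smaller than theirs when $r=0$. It can be larger in other regimes, but never by more than a factor of $\sqrt2$. This does not affect Theorem 2.1. Appendix B.2 recovers their constants exactly, at the cost of reintroducing Bernstein's inequality and a union bound.

## A RELATED WORK

**Posterior concentration.** The use of Tonelli's theorem and independence in (4) appears in Syring and Martin (2023, Sec. 3.2). Their reference point is a risk minimizer, and their Condition 1 assumes a bound on the bracket in (4). They control the denominator on a separate event, whose failure probability they bound at a polynomial rate. In our setting, the denominator bound holds for every sample, and (5) controls the bracket for an arbitrary teacher.

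**Relative PAC-Bayes bounds.** Exponential moments of loss differences are central to Zhang (2006), Catoni (2007), and Grünwald and Mehta (2020). For the zero-one loss, the expectation of (5) also follows from the exact Laplace transform in Catoni's relative bounds. Trade-offs like (2), with a leading constant above one, are familiar in this literature (see Alquier, 2024). Wang and Yang (2026) bound the posterior-averaged excess risk under a Bernstein-type condition, using two PAC-Bayes inequalities and a union bound.

**Single-sample bounds.** Maurer (2025) derives a generalization bound for one Gibbs sample directly from Markov's inequality. His argument can replace the appeal to Catoni's theorem in the original proof. Its conclusion involves empirical risks, so reaching Theorem 2.1 along that route still requires an exponential moment estimate, an inversion, and control of the teacher's empirical risk.

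## B ADDITIONAL PROOFS

Neither argument below is used in the proof of Theorem 4.1.

### B.1 The prior mass of a small network

The embedding is that of Buzaglo et al. (2024), as extended to unequal depths by Dziugaite and Roy.

*Proof of Lemma 5.1.* Constrain the student as follows.

- For $l<L^*$, copy the small network's weight matrix into the upper left $d_l^*\times d_{l-1}^*$ block of $W^{(l)}$. Copy its gate $\gamma^{(l)}$, and copy its vectors $\alpha^{(l)}$ and $b^{(l)}$ padded with zeros.
- For $L^*\le l<L$, set $\gamma^{(l)}=0$.
- Copy its output weights into the first $d^*_{L^*-1}$ entries of $W^{(L)}$, and its output bias into $b^{(L)}$.

We claim that, for $l<L^*$, the student's $f^{(l)}$ equals the small network's, padded with zeros. This holds at $l=0$. Suppose it holds at $l-1$. The free entries in the first $d_l^*$ rows of $W^{(l)}$ multiply zeros, so the first $d_l^*$ preactivations agree. The remaining preactivations vanish, and $\sigma(0)=0$. The skip terms agree and are supported on the first $d^*_{l-1}\le d_l^*$ coordinates. This proves the claim.

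Layers $L^*,\dots,L-1$ only append zeros, so $h_\theta=h^*$. The number of constrained parameters is

$$
(L-1)+\sum_{l=1}^{L^*-1}(d_l^*d_{l-1}^*+2d_l)+d^*_{L^*-1}+1\le L+\sum_{l=1}^{L^*}(d_l^*d_{l-1}^*+2d_l)=C+B.
$$

Under $\pi$, each constraint holds independently with probability $1/Q$. $\square$

### B.2 Recovering the original constants

We use Bernstein's inequality in the following form (Boucheron, Lugosi, and Massart, 2013, Thm. 2.10). For $a>0$, the average of $n$ i.i.d. variables in $[0,1]$ with mean $r$ exceeds $r+\sqrt{2ra}+a/3$ with probability at most $e^{-na}$.

Put $a=\log(2/\delta)/n$. For a teacher $\theta^*$, define

$$
k'=\frac{c_{\theta^*}}n+a,\qquad v=r_{\theta^*}+\sqrt{2r_{\theta^*}a}+\frac a3,\qquad t(\theta^*)=v+\sqrt{2k'v}+2k'.
$$

Then $t(\theta^*)$ is the right side of Equation (29) of Dziugaite and Roy.

**Proposition B.1.** *For some $\beta>0$, a Gibbs sample satisfies $r_{\hat\theta}\le\inf_{\theta^*}t(\theta^*)$ with probability at least $1-\delta$.*

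*Proof.* The value $t(\theta^*)$ depends only on the class $E_{\theta^*}$ and is at least $2c_{\theta^*}/n$. At most $e^m$ of these disjoint classes have $c_{\theta^*}\le m$, so the infimum is attained. Fix a minimizer $\theta^*$, and set $t=t(\theta^*)$, $\eta=(t-v)/t\in(0,1)$ and $\beta=n\eta$.

By Bernstein's inequality, $\mathbb P[\hat r_{\theta^*}>v]\le\delta/2$. When $\hat r_{\theta^*}\le v$, the density (1) is at most $e^{c_{\theta^*}+n\eta(v-\hat r_\theta)}$. Moreover, $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\ell_\theta^2\le\ell_\theta$, so $D(e^{-\eta\ell_\theta})\le e^{-(\eta-\eta^2/2)r_\theta}$. Integrating as in (4),

$$
\mathbb P[r_{\hat\theta}>t,\ \hat r_{\theta^*}\le v]\le\exp\Big(c_{\theta^*}+n\eta v-n\big(\eta-\tfrac{\eta^2}2\big)t\Big)=\exp\Big(c_{\theta^*}-\frac{n(t-v)^2}{2t}\Big).
$$

Finally, $(t-v)^2=2k't+2k'\sqrt{2k'v}\ge2k't$, so the right side is at most $e^{c_{\theta^*}-nk'}=\delta/2$. Adding the two failure probabilities completes the proof. $\square$
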